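# When MILP Provably Beats Spatial Branching: Cutting Planes for Sequentially Coupled Bilinear Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous piecewise linear (CPWL) approximation turns a bilinear program into a mixed-integer linear program (MILP). Ploussard, Usis, Iwakin and Pavičević observed that their "Square" MILP outperforms quadratic programming (QP) solvers on long Sequentially Coupled Bilinear Programs (SCBP), while their smaller "DC" MILP lags behind. They asked for a mathematical mechanism. We exhibit one, for SCBP with an affine state function. First, three rounds of disjunctive cuts bring the linear programming (LP) bound of the Square formulation of accuracy $n$ within $5n^{-1/2}W$ of the true optimum, where $W$ is the weighted sum of the areas of the bilinear domains. This holds for every horizon and all data. Second, $O(\log n)$ rounds give the rate $1/n$ up to logarithms, which is optimal for that many rounds. Cuts written only in the variables of the QP do not converge in any fixed number of rounds. Third, when the marginal value of storage and the variable ranges are bounded, clique cuts alone leave a gap of $O(1/n)$ per period. Finally, we construct instances on which these clique cuts certify a fixed relative gap with one LP of linear size. On the same instances, spatial branch-and-bound needs exponentially many nodes, even with all cuts of bounded degree on bounded time windows, and so does the DC formulation with all conflict cuts. The results are asymptotic and concern certificates of bounds, not particular solvers.

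## 1 Introduction

Storage models often multiply a state by its own change. Hydropower revenue is release times head, and inventory revenue is sales times a price that depends on the stock. Ploussard et al. [1] call such models Sequentially Coupled Bilinear Programs. They can be solved directly, by spatial branch-and-bound with McCormick envelopes [2]. They can also be approximated by an MILP in which each product is replaced by a CPWL function [3].

In the experiments of [1], the second route scales better on long horizons, provided the CPWL function is modeled by its two-dimensional pieces. A smaller difference-of-convex (DC) model of the same function does worse. Both observations are left there as open problems. The first is puzzling, because the LP relaxation of the Square formulation is exactly the McCormick relaxation, however many pieces are used.

Several earlier results bear on these questions. Bärmann et al. [4] showed that univariate reformulations of a product have weaker LP relaxations than bivariate ones. Cuts can be stronger in an extended formulation [5], and they can beat branching exponentially on disjoint copies of a small instance [6]. Liers and Merkert [7] used clique inequalities to link the pieces of adjacent piecewise linear functions in networks. Locally consistent distributions can be glued along a path [8], and Bienstock and Muñoz [9] built on this principle to obtain LP approximations of polynomial programs of bounded treewidth. Del Pia and Khajavirad [10] solve box-constrained QPs on forests in strongly polynomial time, but their model has no bounds on state changes.

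These results do not bound the gap that cuts leave in the formulation of [1]. A piece determines the state only approximately, so gluing produces schedules that violate the storage balance, as the solutions in [9] are allowed to do. A direct repair has a cost that depends on the horizon, on the linear part of the objective, and on the ratio of storage range to release range. Our main result removes all three dependences.

Throughout, the state function is affine, as in the analysis of [1]. The contributions are as follows.

- First, $2r+1$ rounds of disjunctive cuts leave a gap of at most $(4r+1)n^{-r/(r+1)}W$ on every feasible instance (Theorem 1). They approximate the convex hull of the whole bilinear model.
- Second, no fixed number of rounds beats the rate $1/n$ (Theorem 2). If the cuts may use only the variables of the QP, a fixed number of rounds does not converge at all (Theorem 3).
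- Third, $4n$ clique cuts per period leave a gap of order $1/n$, with a constant that depends on the marginal value of storage (Theorem 4).
- Fourth, on an explicit family with nonnegative prices, these cuts are exponentially more efficient than spatial branch-and-bound with local relaxations (Theorem 5) and than the DC formulation with conflict cuts (Theorem 6).
- Finally, the separation from McCormick-based branching on boxes also holds, with high probability, for uniformly random prices and inflows (Theorem 7).

Section 2 describes the formulations and the cuts. Section 3 proves the general gap bound and its limits, and Section 4 treats clique cuts. Section 5 contains the exponential lower bounds. Section 6 concludes.

## 2 MILP formulation of Sequentially Coupled Bilinear Programs

### 2.1 General problem formulation

An SCBP is a problem of the form

$$
\begin{aligned}
\max\quad & \sum_{t=1}^T w_tX_tY_t\\
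\text{s.t.}\quad & S_t-S_{t-1}=I_t-X_t,\qquad Y_t=h(S_t),\\
& X_t\in[\underline X_t,\overline X_t],\qquad Y_t\in[\underline Y_t,\overline Y_t],\qquad t=1,\dots,T,
\end{aligned}
$$

where $S_0$, the prices $w_t$ and the inflows $I_t$ are given. We call $X_t$ the release and $S_t$ the storage. A *schedule* is a sequence $(S_0,\dots,S_T)$; it determines the releases. We assume that a feasible schedule exists and write $\mathrm{OPT}$ for the optimal value.

The function $h$ is affine and nonconstant. Replace $S_t$ by $h(S_t)$, multiply $X_t$ and $I_t$ by the slope of $h$, and divide $w_t$ by it. We may then assume $Y_t=S_t$. Put

$$
\Delta_t=\overline X_t-\underline X_t,\qquad L_t=\overline Y_t-\underline Y_t,\qquad W=\sum_{t=1}^T|w_t|\Delta_tL_t .
$$

The substitution changes neither $W$ nor the properties listed next.

### 2.2 CPWL approximation of the problem

Write $X_t=\underline X_t+\Delta_tx$ and $S_t=\underline Y_t+L_ty$ with $(x,y)\in[0,1]^2$. In [1], the product $xy$ is replaced by a CPWL interpolant $g_n$, which yields a variable $Z_t$ approximating $X_tS_t$. The Square and Triangle partitions of $g_n$ have $O(n^2)$ pieces and the following properties [1, Section 2].

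- **(P1)** Each piece has its vertices in $(\frac1{2n}\mathbb Z)^2$ and lies in a set $|x-x_0|+|y-y_0|\le \frac1{2n}$.
- **(P2)** $|g_n(x,y)-xy|\le \frac1{16n^2}$.
- **(P3)** Each of the sides $x=0$ and $x=1$ consists of $n$ equal edges of pieces, and $g_n=xy$ on these sides.

The formulation has a binary $\delta_{t,p}$ for each period $t$ and piece $p$, with $\sum_p\delta_{t,p}=1$. The vector $(X_t,S_t,Z_t)$ is a sum of copies, one per piece. Copy $p$ lies in $\delta_{t,p}$ times the graph of the approximation over piece $p$. Boundary pieces are described as triangles. All results stated for Square also hold for Triangle.

Let $P$ be the LP relaxation. For $Q\subseteq P$, let $\operatorname{val}(Q)$ be the maximum of $\sum_t w_tZ_t$ over $Q$. If $Q$ contains all integer points of $P$, then (P2) gives the valid bound

$$
\mathrm{OPT}\le \operatorname{val}(Q)+\varepsilon_n,\qquad \varepsilon_n=\frac{W}{16n^2}. \tag{1}
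$$

Since $g_n$ interpolates $xy$ at points that include the four corners, the projection of $P$ onto $(X,S,Z)$ is the McCormick relaxation.

### 2.3 Rounds of cuts

A *disjunctive cut* for period $t$ is an inequality that holds on each face $\delta_{t,p}=1$ of the current relaxation. One round adds all such cuts:

$$
P^0=P,\qquad P^{k+1}=\bigcap_{t=1}^T\operatorname{conv}\bigcup_p\bigl(P^k\cap\{\delta_{t,p}=1\}\bigr).
$$

An ordinary lift-and-project cut [11] uses the two faces $\delta=0$ and $\delta=1$ of a single binary. The next lemma is standard (compare [6, 12]).

**Lemma 1.** *Let $k\ge1$ be fixed. Then $\operatorname{val}(P^k)$ is the value of an LP of size polynomial in $n$ and $T$. The inequality $\sum_t w_tZ_t\le\operatorname{val}(P^k)$ can be derived from $P$ by polynomially many lift-and-project cuts, without branching.*

*Proof.* By Balas's formulation of a union of polytopes [12], each round multiplies the size of the LP by $O(n^2T)$.

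By Carathéodory's theorem, an inequality valid on a face of $P^{j+1}$ follows from $O(n^2T)$ cuts of round $j+1$. Each of these rests on its validity on $O(n^2)$ faces of $P^j$. So polynomially many disjunctive cuts suffice.

It remains to derive one disjunctive cut $\ell\le0$ from the current polytope $Q$. Number the pieces of its period and put $s_j=\sum_{p>j}\delta_p$. Suppose $\ell\le0$ on $Q\cap\{s_j=0\}$, as is true for $j=1$. Then $\ell\le0$ at all points of $Q$ with $s_{j+1}=0$ and $\delta_{j+1}\in\{0,1\}$. Checking vertices shows that $\ell\le Ms_{j+1}$ is a lift-and-project cut for $M$ large. Add it and increase $j$. At the last piece we obtain $\ell\le0$. ∎

## 3 Quality of the bound after a few rounds

We convert a point of $P^k$ into a random feasible schedule with exactly the same mean and nearly the same products. All random variables below take finitely many values.

### 3.1 Roundings

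For $\omega\in P$, write $S(\omega)$ for its schedule, and similarly for its other coordinates. Period $t$ is *decided* at $\omega$ if $\delta_{t,p}(\omega)=1$ for some $p$.

Let $K(\omega)$ be the set of feasible schedules whose storage, in each decided period, lies in the storage range of the selected piece. It contains $S(\omega)$. It is described by the original release bounds and by storage intervals $[A_t,B_t]$, with $A_0=B_0=S_0$. By (P1), $B_t-A_t\le L_t/n$ when $t$ is decided.

A point $\omega\in P^{k+1}$ can be *split at $t$*: it is the mean of a random point $\omega'\in P^k$ at which $t$ is decided. Piece $p$ is selected with probability $\delta_{t,p}(\omega)$. Periods decided at $\omega$ keep their pieces, so $K(\omega')\subseteq K(\omega)$.

**Definition 1.** A *rounding* of $\omega$ is a random schedule in $K(\omega)$ with mean $S(\omega)$. Its *defect* in period $t$ is $|\mathbb E[X_tS_t]-Z_t(\omega)|$.

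Let $\sigma_t$ be the distance from $X_t(\omega)$ to the nearer release bound. Let $\mu_t$ be the distance from $S_t(\omega)$ to the nearer of $A_t$ and $B_t$. Define

$$
\tau_t=\sigma_1+\dots+\sigma_t,\qquad \varphi_t=\min_{0\le u\le T}\bigl(\mu_u+|\tau_t-\tau_u|\bigr).
$$

The clock $\tau$ advances by the amount that the release can be adjusted in both directions. Directly from the definition,

$$
\varphi_t\le\mu_t\le L_t/2,\qquad |\varphi_t-\varphi_u|\le|\tau_t-\tau_u|. \tag{2}
$$

**Lemma 2.** *Every rounding of $\omega$ satisfies $\mathbb E|S_t-S_t(\omega)|\le2\varphi_t$. If $\omega\in P^1$, the constant rounding $S(\omega)$ has defects at most $\Delta_t\bigl(\varphi_t+L_t/(16n^2)\bigr)$.*

*Proof.* A centered random variable that is at most $c$, or at least $-c$, has mean absolute value at most $2c$. Apply this to $S_u$ and to the releases between $u$ and $t$, and use the balance equation. This proves the first claim.

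Since $X_t$ lies within $\Delta_t/2$ of the midpoint of its range, every random variable $V$ satisfies

$$
|\operatorname{Cov}(X_t,V)|\le\tfrac12\Delta_t\,\mathbb E|V-\mathbb EV|. \tag{3}
$$

Now split $\omega$ at $t$. Then $S(\omega')$ is a rounding of $\omega$, and by (P2) its defect in period $t$ is at most $\Delta_tL_t/(16n^2)$. Replacing it by its mean changes $\mathbb E[X_tS_t]$ by a covariance, which is at most $\Delta_t\varphi_t$ in absolute value by (3). ∎

### 3.2 Gluing at checkpoints

Splitting at a period reduces $\varphi$ nearby, but gluing at that period creates a jump in storage. We therefore split only at periods that are far enough apart on the clock $\tau$ for the jumps to be absorbed.

**Lemma 3.** *Let $\omega\in P$ and $\theta>0$, and put $J_t=[\tau_t,\tau_t+\theta L_t]$. There is a set of periods, called checkpoints, such that:*

*(a) every checkpoint $u$ has $\varphi_u>\theta L_u>0$, and the intervals $J_u$ of the checkpoints are pairwise disjoint;*

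*(b) if $\varphi_t>\theta L_t$, then the last checkpoint before $t$, or the first checkpoint at or after $t$, is a period $u$ with $L_u\le L_t$ and $|\tau_t-\tau_u|\le\theta L_t$.*

*Proof.* Periods with $\varphi_t>\theta L_t$ have $L_t>0$ by (2). Examine them in order of nondecreasing $L_t$, and select each one whose interval misses those already selected. This gives (a).

For an examined period $t$, some checkpoint $v$ has $L_v\le L_t$ and $J_v\cap J_t\ne\emptyset$. Hence $|\tau_t-\tau_v|\le\theta L_t$. If $v<t$, then $J_v$ contains $[\tau_v,\tau_t]$, so $v$ is the last checkpoint before $t$. If $v\ge t$, let $u$ be the first checkpoint at or after $t$. Either $u=v$, or $J_u\subseteq[\tau_t,\tau_v]\subseteq J_t$. In both cases $u$ satisfies (b). ∎

**Lemma 4.** *Let $a,b\ge0$ and $\theta>0$. Suppose every point of $P^k$ has a rounding with defects at most $\Delta_t(a\varphi_t+bL_t)$ for all $t$. Then the same holds on $P^{k+2}$ with the constants*

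$$
a'=\frac{7}{2n\theta},\qquad b'=b+a\Bigl(\theta+\frac1{2n}\Bigr).
$$

*Proof.* Fix $\omega\in P^{k+2}$ and put $\bar S=S(\omega)$. Unless an argument is shown, $\sigma,\mu,\tau,\varphi$ refer to $\omega$. Let $u_1<\dots<u_N$ be the checkpoints, and put $u_0=0$ and $u_{N+1}=T$. Segment $j$ consists of the periods $u_j<t\le u_{j+1}$.

*Step 1: a rounding for each segment.* For segment $j$, split $\omega$ successively at those of $u_j,u_{j+1}$ that are checkpoints. This gives a random point $\omega^j\in P^k$ with mean $\omega$.

Distance to the nearer bound is concave, and splitting only shrinks the storage intervals. Therefore $\mathbb E\sigma_v(\omega^j)\le\sigma_v$ and $\mathbb E\mu_v(\omega^j)\le\mu_v$ for all $v$. For $t$ in segment $j$, we claim that

$$
\mathbb E\varphi_t(\omega^j)\le\Bigl(\theta+\frac1{2n}\Bigr)L_t. \tag{4}
$$

If $\varphi_t\le\theta L_t$, this follows from $\mathbb E\varphi_t(\omega^j)\le\varphi_t$. Otherwise take $u$ from Lemma 3(b). It is decided at $\omega^j$, so $\mu_u(\omega^j)\le L_t/(2n)$. The expected clock distance from $u$ to $t$ is at most $|\tau_t-\tau_u|\le\theta L_t$. This proves (4).

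Given $\omega^j$, draw a schedule $S^j$ from the rounding supplied by the hypothesis. Unconditionally, $S^j$ is a rounding of $\omega$. By (4), its defect in each period $t$ of segment $j$ is at most $b'\Delta_tL_t$.

*Step 2: coupling.* The piece selected at checkpoint $u_j$ has the same law under $\omega^{j-1}$ and $\omega^j$. Draw the pairs $(\omega^j,S^j)$ in order, each conditioned to select the same piece at $u_j$ as its predecessor. Each pair keeps its law. The jumps $e_j=S^{j-1}_{u_j}-S^j_{u_j}$ then satisfy

$$
|e_j|\le L_{u_j}/n,\qquad \mathbb Ee_j=0 .
$$

*Step 3: absorbing the jumps.* Put $\eta=1/(n\theta)$. For $u_j\le t\le u_{j+1}$, define

$$
\widehat S_t=S^j_t+c^j_t,\qquad c^j_t=e_j\Bigl(1-\frac{\tau_t-\tau_{u_j}}{\theta L_{u_j}}\Bigr)_+ ,
$$

with $c^0=0$. By disjointness, $c^{j-1}$ vanishes at $u_j$. So the two definitions at $u_j$ agree: both give $S^{j-1}_{u_j}$.

Lemma 3(a) and (2) give $\theta L_{u_j}-(\tau_t-\tau_{u_j})\le\varphi_t$. Hence, in segment $j$,

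$$
|c^j_t|\le\eta\varphi_t\le\eta\mu_t,\qquad |c^j_{t-1}-c^j_t|\le\eta\sigma_t. \tag{5}
$$

Set $S=(\widehat S+\eta\bar S)/(1+\eta)$. In segment $j$,

$$
S_t=\frac{S^j_t+\eta\,(\bar S_t+c^j_t/\eta)}{1+\eta},\qquad
X_t=\frac{X^j_t+\eta\,\bigl(X_t(\omega)+(c^j_{t-1}-c^j_t)/\eta\bigr)}{1+\eta}.
$$

By (5), each is a convex combination of two numbers within the bounds that define $K(\omega)$. Also $\mathbb ES=\bar S$, since the jumps are centered. Thus $S$ is a rounding of $\omega$.

*Step 4: the defect.* The last display gives $|X_t-X^j_t|\le\eta\Delta_t$. With (5) and Lemma 2, it also gives $\mathbb E|S_t-S^j_t|\le3\eta\varphi_t$. The two roundings have equal means, so

$$
\mathbb E[X_tS_t]-\mathbb E[X^j_tS^j_t]=\operatorname{Cov}(X_t-X^j_t,\,S_t)+\operatorname{Cov}(X^j_t,\,S_t-S^j_t).
$$

In absolute value, the first term is at most $2\eta\Delta_t\varphi_t$ by Lemma 2, and the second is at most $\frac32\eta\Delta_t\varphi_t$ by (3). Adding the defect from Step 1 proves the lemma. ∎

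### 3.3 Gap bound

**Theorem 1.** *Consider any feasible SCBP with affine $h$. Let $n,r\ge1$ and $\gamma=(4r+1)n^{-r/(r+1)}$. Every $\omega\in P^{2r+1}$ has a rounding with*

$$
|\mathbb E[X_tS_t]-Z_t(\omega)|\le\gamma\,\Delta_tL_t\qquad\text{for all }t.
$$

*Consequently,*

$$
\operatorname{val}(P^{2r+1})\le\mathrm{OPT}+\gamma W .
$$

*Proof.* Let $\lambda=n^{1/(r+1)}$. By Lemma 2, the hypothesis of Lemma 4 holds on $P^1$ with $a_0=1$ and $b_0=1/(16n^2)$. Apply Lemma 4 with $\theta=7\lambda^i/(2n)$ for $i=1,\dots,r$. This gives $a_i=\lambda^{-i}$ and $b_i\le b_{i-1}+4\lambda/n$. Since $\varphi_t\le L_t/2$, the final defect is at most

$$
\Delta_tL_t\Bigl(\frac1{2\lambda^r}+\frac{4r\lambda}n+\frac1{16n^2}\Bigr)\le\gamma\Delta_tL_t .
$$

Every outcome of the rounding is feasible, so its expected objective is at most $\mathrm{OPT}$. ∎

**Remark 1.** Three rounds give $\gamma=5/\sqrt n$, and $r=\lceil\log_2n\rceil$ gives $\gamma=O(\log n/n)$. By (1) and Lemma 1, every instance has a cutting-plane proof of the bound $\mathrm{OPT}+\epsilon W$ whose length is polynomial in $T$ and $1/\epsilon$.

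**Remark 2.** The rounding preserves $(X,S)$ exactly in expectation and does not depend on the prices. Thus Theorem 1 approximates the convex hull of the bilinear model. It remains true, with the same $W$, when arbitrary linear terms are added to the objective.

### 3.4 Limits of the bound

The rate in Remark 1 is optimal up to logarithms for logarithmically many rounds. The proof hides Jeroslow's knapsack [13] inside the pieces and uses Grigoriev's functional [14].

**Theorem 2.** *For all $k\ge1$ and $n\ge2$, there is an SCBP with prices $-1$ and $W>0$ for which*

$$
\operatorname{val}(P^k)\ge\mathrm{OPT}+\frac{W}{384(2k+5)^3\,n}.
$$

*Proof.* Put $m=2k+5$, $T=2m$, $\kappa=1/(6m^2n)$ and $a_t=1+\kappa t$. Take $I_t=\kappa/2$, $X_t\in[0,a_t]$, and any $S_0$. For $t\in\{2i-1,2i\}$ with $t<T$, impose

$$
S_t\in[S_0-i-e,\ S_0-i+1+e],\qquad e=\frac1{2(n-1)} .
$$

Fix $S_T$ so that $\sum_tX_t=\frac12\sum_ta_t$. The releases $a_t/2$ are feasible, and $W\le8m$. The balance equations give

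$$
-\sum_tX_tS_t=\tfrac12\Bigl(\sum_tX_t\Bigr)^2-\bigl(S_0-\tfrac12\bigr)\sum_tX_t-\tfrac12\sum_tX_t(a_t-X_t). \tag{6}
$$

The first two terms have a constant sum $C$ on feasible schedules. The required total release is $m+\kappa m(2m+1)/2$. Since $m$ is odd and $\kappa m(2m+1)\le1/4$, it differs from every subset sum of the $a_t$ by at least $\kappa/2$. Also $X_t(a_t-X_t)\ge\frac12\min(X_t,a_t-X_t)$. Hence $\mathrm{OPT}\le C-\kappa/8$.

For $b\in\{0,1\}^m$, release $X_{2i-1}=(1-b_i)a_{2i-1}$ and $X_{2i}=b_ia_{2i}$. The storages in these two periods lie within $3\kappa m^2\le e$ of $S_0-i+b_i$ and $S_0-i$. The edges in (P3) have length $2e$, so the pieces of both periods can be chosen to depend on $b_i$ alone. In period $T$, use the prescribed value of $S_T$ and $y=0$.

This defines a vector $\omega(b)$ with $Z_t=X_tS_t$. It satisfies all constraints of $P$ except the last balance equation, whose residual is a multiple of $\sum_ib_i-m/2$. Each inequality belongs to one period, and its slack is affine in $b$ once the corresponding $b_i$ is fixed. So each slack is a nonnegative combination of products of at most two literals $b_j$ or $1-b_j$.

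Write $(z)_j=z(z-1)\cdots(z-j+1)$. For disjoint index sets $A,B$, define

$$
\widetilde{\mathbb E}\Bigl[\prod_{i\in A}b_i\prod_{i\in B}(1-b_i)\Bigr]=\frac{(m/2)_{|A|}\,(m/2)_{|B|}}{(m)_{|A|+|B|}} .
$$

These values add correctly when a product $\chi$ is divided into $\chi b_i$ and $\chi(1-b_i)$, so they define a linear functional. It is positive on products of at most $k+2$ literals with distinct indices. For such products, the formula also gives $\widetilde{\mathbb E}[\chi(\sum_ib_i-m/2)]=0$.

It follows that $\omega_\chi=\widetilde{\mathbb E}[\chi\,\omega(b)]/\widetilde{\mathbb E}[\chi]$ lies in $P$ whenever $\chi$ has at most $k$ literals. If $\chi$ involves $b_i$, periods $2i-1$ and $2i$ are decided at $\omega_\chi$. Otherwise $\omega_\chi$ is a convex combination of $\omega_{\chi b_i}$ and $\omega_{\chi(1-b_i)}$. By induction on $j$, we have $\omega_\chi\in P^j$ whenever $\chi$ has at most $k-j$ literals.

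For $\chi=1$, this point lies in $P^k$ and has value $C$ by (6). The gap is at least $\kappa/8\ge W/(384m^3n)$. ∎

Next we show that the cuts must use the additional variables of the MILP. Define $P^k_{\rm QP}$ by the same rounds and the same disjunctions, but admit only cuts written in $X$, $S$ and those $Z_t$ with $w_t\ne0$.

**Theorem 3.** *For every $k\ge1$, there is an SCBP with $W>0$ such that, for every $n$,*

$$
\operatorname{val}(P^k_{\rm QP})\ge\mathrm{OPT}+\frac W{16k+8}.
$$

*Proof.* Put $c=1/(2k+1)$ and $T=1+c^{-2}$. Take $S_0=0$, $I_t=0$ and $S_t\in[-1,1]$. Period 1 has price $0$ and $X_1\in[-1,1]$. All other periods have price $1$ and $X_t\in[-c,c]$. Then $W=4/c$. Since $2X_tS_t=S_{t-1}^2-S_t^2-X_t^2$, we have $\mathrm{OPT}\le1/2$.

Call a period $t\ge2$ *open* if $(X_t,Z_t)=(0,c^2)$, and *closed* if $X_t=\pm c$ and $Z_t=X_tS_t$. For $j\le k$, let $F_j$ contain the points whose schedule is feasible with $|S_t|\le2jc$, and whose periods $t\ge2$ are all open or closed.

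Every point of $F_k$ lifts to $P$, with period 1 and all closed periods decided. For closed periods this is (P3). Open periods satisfy the McCormick inequalities because $c^2\le c(1-|S_t|)$.

Let $j<k$, and let $t$ be open at a point of $F_j$. Add $\pm2c$ to $S_1,\dots,S_{t-1}$ and $\pm c$ to $S_t,\dots,S_T$, with a common sign. Close period $t$ and update $Z$ in the closed periods. The two resulting points lie in $F_{j+1}$, and their mean is the original point.

By induction, $F_{k-j}$ survives $j$ rounds. The point of $F_0$ has value $(T-1)c^2=1$. The gap is therefore at least $1/2=cW/8$. ∎

## 4 Clique cuts

MILP solvers routinely detect conflicts between binaries and add clique inequalities [15]. These cuts already give the rate $1/n$, with a constant that depends on the instance. They adapt the inequalities of [7] to two-dimensional pieces.

The storage $S_{t-1}$ is seen from period $t-1$ directly, and from period $t$ as $S_t+X_t-I_t$. Given a threshold $a$, let $A$ be the set of pieces of period $t-1$ on which $S_{t-1}\ge a$ throughout. Let $B$ be the set of pieces of period $t$ on which $S_t+X_t-I_t<a$ throughout. Any two of these pieces conflict, so

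$$
\sum_{p\in A}\delta_{t-1,p}+\sum_{p\in B}\delta_{t,p}\le1 . \tag{7}
$$

The same holds with both comparisons reversed. Period $0$ is treated as a single selected piece $\{S_0\}$, with $L_0=0$.

Let $P^{\rm cl}$ be $P$ with all these cuts. It suffices to let $a$ be a minimum, or in the reversed case a maximum, of $S_{t-1}$ over a piece. By (P1), at most $4nT$ cuts are needed.

Let $\Lambda\ge0$ be such that every schedule that is feasible for inflows $I_t+e_t$ has objective at most $\mathrm{OPT}+\Lambda\sum_t|e_t|$. Thus $\Lambda$ bounds the marginal value of storage. A finite $\Lambda$ always exists, because the distance to a nonempty polyhedron is at most a constant times the constraint violation [16].

**Theorem 4.** *Every feasible SCBP with $Y_t=S_t$ satisfies*

$$
\operatorname{val}(P^{\rm cl})\le\mathrm{OPT}+\varepsilon_n+\frac{2\Lambda}n\sum_{t=1}^T\max(\Delta_t,L_t).
$$

*Proof.* Fix a point of $P^{\rm cl}$. In each period, select piece $p$ with probability $\delta_{t,p}$ and divide its copy by $\delta_{t,p}$. This gives a random pair $(X_t,S_t)$ within the bounds. By (P2), the expected bilinear objective is within $\varepsilon_n$ of the LP objective.

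Put $U=S_{t-1}$ and $V=S_t+X_t-I_t$. By (P1), their ranges on a piece have lengths at most $\ell_1=L_{t-1}/n$ and $\ell_2=\max(\Delta_t,L_t)/n$. For every $a$, inequality (7) gives

$$
\Pr(U\ge a+\ell_1)\le\sum_{p\in A}\delta_{t-1,p}\le1-\sum_{p\in B}\delta_{t,p}\le\Pr(V\ge a-\ell_2).
$$

The reversed cuts give the corresponding comparison of lower tails. Hence the quantile coupling satisfies $|U-V|\le\ell_1+\ell_2$.

Couple successive periods in this way. Every outcome is feasible for the inflows $I_t+e_t$, where $e_t=V-U$. The definition of $\Lambda$ completes the proof. ∎

For a basic hydropower model, $\Lambda$ does not depend on the horizon.

**Lemma 5.** *Suppose $0\le w_t\le\overline w$ and $0\le I_t\le\overline X$. Suppose all periods have the bounds $X_t\in[0,\overline X]$ and $S_t\in[\underline Y,\overline Y]$, with $0\le\underline Y\le S_0\le\overline Y$. Then one may take $\Lambda=\overline w\,\overline Y$.*

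*Proof.* Let $(X',S')$ be feasible for the inflows $I_t+e_t$. With $R=S_{t-1}+I_t$, define recursively

$$
X_t=\max\{0,\ R-\overline Y,\ \min(X'_t,\,R-S'_t)\},\qquad S_t=R-X_t .
$$

If $X_t>0$, then $S_t\ge S'_t$. If $X_t=0$, then $S_t\ge S_{t-1}$. Also $S_t\le\overline Y$ and $X_t\le\overline X$, so the schedule is feasible. It loses at most $\overline w\,\overline Y(X'_t-X_t)_+$ in period $t$.

If $X_t<X'_t$, then $S_t\le S'_t$. Hence $X'_t-X_t$ and $S'_t-S_t$ never have opposite signs, and

$$
(X'_t-X_t)_++(S'_t-S_t)_+\le(S'_{t-1}-S_{t-1})_++|e_t| .
$$

Summing over $t$ proves the claim. ∎

## 5 Exponential separations

### 5.1 Description of the instances

For $q,m\ge1$, the instance $H(q,m)$ has $S_0=0$ and consists of $m$ copies of the block in Table 1. It has $T=(2q+5)m$ and $W=21m$.

**Table 1.** One block of $H(q,m)$

| Period | Price | Inflow | Release bounds | Storage bounds |
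|---|---|---|---|---|
| $1$ | $1$ | $22$ | $[0,1]$ | $[21,22]$ |
| $2$ | $0$ | $0$ | $[15,16]$ | $[5,7]$ |
| $3$ | $4$ | $0$ | $[0,3]$ | $[9/2,11/2]$ |
| $4$ | $0$ | $0$ | $[3,4]$ | $[0,3]$ |
| $5,\dots,q+3$ | $0$ | $0$ | $[0,1]$ | $[0,3]$ |
| $q+4$ | $16$ | $0$ | $[0,2]$ | $[3/4,1]$ |
| $q+5,\dots,2q+4$ | $0$ | $0$ | $[0,1]$ | $[0,1]$ |
| $2q+5$ | $0$ | $0$ | $[0,1]$ | $\{0\}$ |

Within a block, write $S_1=21+u$, $S_3=5+s$ and $S_{q+4}=1+v$, so that $u\ge0\ge v$. Let $\xi_1$ be the release above the minimum in period 2, and let $\xi_2$ be the total release above the minimum in periods $4,\dots,q+3$. Expanding the three priced terms gives the block revenue

$$
57-(u-2s+4v)^2+8uv-4\xi_1(5+s)-16\xi_2(1+v)\le57 . \tag{8}
$$

For each $s\in[-\frac12,\frac12]$, equality holds with

$$
u=2\max(s,0),\qquad v=\tfrac12\min(s,0),\qquad \xi_1=\xi_2=0 .
$$

Release all remaining water in period $q+5$, and call the result the *optimal block with parameter $s$*. Thus $\mathrm{OPT}=57m$. Periods 1 to 3 of this block earn

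$$
41-16s-2s^2+2s|s| . \tag{9}
$$

The blocks are separated by fixed storages, so $\Lambda$ can be chosen to depend on $q$ alone. By Theorem 4, for every $\gamma>0$ there is an $n$, depending only on $q$ and $\gamma$, such that

$$
\operatorname{val}(P^{\rm cl})+\varepsilon_n\le\mathrm{OPT}+\gamma m\qquad\text{for all }m. \tag{10}
$$

### 5.2 Spatial branch-and-bound

**Definition 2.** A *$(q,d)$-local certificate* of an upper bound is a cover of the feasible schedules by sets $R$, called leaves. For each leaf, the bound must hold on the following relaxation.

- There is one variable for each monomial of degree at most $d$ in the releases and storages of $q$ consecutive periods.
- Every linear inequality in the monomials of one such window is imposed if it is valid on $R$.
- Every linear inequality in $(X,S)$, of any support, is imposed if it is valid on $R$.

The leaves are arbitrary, so any branching rule is allowed. Regions discarded by an objective cutoff count as leaves. The relaxation dominates McCormick envelopes with the tightest bounds valid on the leaf. It also dominates products of constraints and semidefinite cuts of degree at most $d$ within a window, as used in the sparse moment hierarchy [17].

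**Theorem 5.** *For every $d\ge2$, there are $\gamma_d,c_d>0$ such that, for all $q$ and $m$, every $(q,d)$-local certificate of the bound $\mathrm{OPT}+\gamma_dm$ for $H(q,m)$ has at least $e^{c_dm}$ leaves. One may take $\gamma_2=1/48$ and $c_2=1/32$.*

*For fixed $q$ and $d$ and a suitable fixed $n$, the Square formulation with clique cuts certifies the same bound by a single LP of size $O(T)$.*

*Proof.* The second statement is (10). The first rests on the fact that (9) is not a polynomial.

On $(0,\frac12]$, the function $s^2$ is linearly independent of the odd powers of degree at most $d$. So some finitely supported signed measure of total variation one annihilates those powers and gives $s^2$ a positive integral. Move each negative mass from $s$ to $-s$ and reverse its sign. This gives a probability law $\alpha$. Let $\beta$ be its reflection about $0$.

The two laws agree on polynomials of degree at most $d$ and on $|s|$. The expectation of (9) is larger under $\alpha$ by

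$$
g=4\,\mathbb E_\alpha[s|s|]>0 .
$$

Let $\Omega$ be the union of the two supports, and put $N=|\Omega|$. For $d=2$, take $\alpha(\frac12)=\frac13$ and $\alpha(-\frac14)=\frac23$. Then $N=4$ and $g=1/6$.

Let $F$ be the set of $N^m$ optimal schedules whose block parameters lie in $\Omega$. Fix a leaf $R$ that meets $F$, and choose a uniform member of $R\cap F$. Let $\pi_i$ be the law of its $i$th parameter, and put

$$
\nu_i=\min_{s\in\Omega}\pi_i(s),\qquad \pi_i'=\pi_i+\nu_i(\alpha-\beta).
$$

Then $\pi'_i$ is a probability law supported on parameters that occur in $R\cap F$.

The last $q$ periods of each block are constant on $F$. So each window contains nonconstant variables of at most one block $i$. Give a monomial its expectation under $\pi'_i$ if it involves periods 1 to 3 of that block, and under $\pi_i$ otherwise.

This point is feasible for the relaxation of $R$:

- A window that avoids periods 1 to 3 uses $\pi_i$ throughout.
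- In a window that meets those periods, the variables of all other periods are affine in $s$. Their monomials have equal expectations under the two laws, so the whole window agrees with $\pi'_i$.
- Every single variable is a linear combination of $1$, $s$ and $|s|$. So the vector $(X,S)$ is the mean of $R\cap F$.

Its objective value is $57m+g\sum_i\nu_i$. Put $\gamma_d=g/(2N)$. If the leaf certifies the bound, then $\sum_i\nu_i\le m/(2N)$.

The total variation distance from $\pi_i$ to the uniform law is at least $1/N-\nu_i$. Subadditivity of entropy, Pinsker's inequality and convexity give

$$
\ln|R\cap F|\le\sum_{i=1}^m\Bigl(\ln N-2\bigl(\tfrac1N-\nu_i\bigr)^2\Bigr)\le m\ln N-\frac m{2N^2}.
$$

Covering $F$ therefore takes at least $e^{m/(2N^2)}$ leaves. ∎

**Remark 3.** The Square certificate uses windows of only two periods. Its advantage is that the binaries pass the approximate distribution of storage from one period to the next, whereas the monomials pass only finitely many moments.

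### 5.3 The DC formulation

The DC formulation of [1] models the same function $g_n$ with two groups of binaries per period. One group selects a strip for $x+y$, and the other selects a strip for $y-x$.

At a node of a search tree, two assignments to binaries *conflict* if no feasible MILP solution of the node makes both. A *conflict cut* is any inequality in the binaries that holds for all conflict-free $0/1$ vectors. This includes all clique cuts.

**Theorem 6.** *Let $n\ge6$. Consider branch-and-bound on the DC formulation of $H(q,m)$, branching on single binaries and using all conflict cuts at every node. Reducing the bound to $\mathrm{OPT}+m/48$ requires at least $2^{\lfloor m/3000\rfloor}$ leaves.*

*Proof.* Start from an integer solution for the optimal block with $(u,s)=(\frac12,\frac14)$, and keep $v=\xi_1=\xi_2=0$. In period 3, up to constants,

$$
x+y=(u+2s)/3,\qquad y-x=(4s-u)/3 .
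$$

In every other period, $x$ and $y$ depend on $u$ alone or on $s$ alone. For either sign, the three displacements

$$
\pm(\tfrac12,0),\qquad\pm(0,\tfrac14),\qquad\pm(\tfrac13,\tfrac1{12})
$$

of $(u,s)$ are feasible, and each changes $x+y$ in period 3 by $\pm\frac16$. They preserve, respectively, $s$, $u$, and $y-x$ in period 3.

Obtain the $0/1$ vectors $\delta^\pm$ from the starting solution by changing only the strip for $x+y$ in period 3, to one containing the displaced value. For any second group of binaries, one of the three displacements realizes this change while preserving that group. Hence $\delta^+$ and $\delta^-$ are conflict-free.

Now replace the variables of period 3 by their average over the two signs of the third displacement. This leaves $X_3$ and $S_3$ unchanged, so the result is LP-feasible. Its binaries are $(\delta^++\delta^-)/2$, so it satisfies all conflict cuts. The displacement changes $(X_3,S_3)$ by $\pm(\frac14,\frac1{12})$. By (P2), the block value is at least

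$$
57+4\cdot\frac14\cdot\frac1{12}-\frac{21}{16n^2}\ge57+\frac1{24}.
$$

Call a branching *proper* if both children contain integer solutions. Consider a feasible node reached by at most $m/3000$ proper branchings. In a block with no proper branching, every fixing holds for all integer solutions of the block, so we may use the point just constructed. In the other blocks, use an integer solution of the node, whose value is nonnegative. The blocks are independent, so the combined point satisfies all conflict cuts. Its value is at least

$$
\Bigl(57+\frac1{24}\Bigr)\Bigl(1-\frac1{3000}\Bigr)m>57m+\frac m{48}.
$$

No such node is a leaf. The tree therefore contains a subdivided complete binary tree of depth $\lfloor m/3000\rfloor$. ∎

### 5.4 Random instances

Against plain McCormick relaxations, no special construction is needed.

**Theorem 7.** *Let $X_t,S_t\in[0,1]$ and $S_0\in[0,1]$, and let all $w_t$ and $I_t$ be independent and uniform on $[0,1]$. There are constants $c>0$ and $n$ such that, for all large $T$, the following holds with probability at least $1-e^{-cT}$. Spatial branch-and-bound with boxes and McCormick relaxations needs at least $2^{cT}$ leaves to certify $\mathrm{OPT}+cT$. The Square formulation with clique cuts certifies this bound without branching.*

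*Proof.* By Lemma 5, we may take $\Lambda=1$. For any $c>0$, the last statement then follows from Theorem 4 with $n$ large enough.

Put $\eta=1/100$ and divide the horizon into groups of seven periods. Call a group *special* if:

- its third period has $w\ge1-\eta$ and $I\le\eta$;
- its other periods have $w\le\eta$;
- periods 1, 2, 4 and 5 have $I\ge\frac12$, and periods 6 and 7 have $I\le\frac12$.

These events are independent and have a fixed positive probability. By Hoeffding's inequality, the number $m$ of special groups is $\Omega(T)$, except with exponentially small probability.

An optimal schedule earns at most $6\eta+(1+\eta)^2/4$ in a special group, since $X+S\le1+\eta$ in its third period. Modify this schedule in each special group as follows. Fill the reservoir in periods 1 and 2. In period 3, choose $(X,S)=(I,1)$ or $(1,I)$. Refill in periods 4 and 5, and return to the original storage in periods 6 and 7. This gives $2^m$ feasible schedules.

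The members of this family that lie in a given box form a product set. Suppose it is nonempty and allows both choices in $f$ groups. At the mean of these members, the McCormick relaxation permits $Z=(1+I^2)/2$ in the third period of each such group. Its bound is therefore at least

$$
\mathrm{OPT}+\frac{1-\eta}2f-\Bigl(6\eta+\frac{(1+\eta)^2}4\Bigr)m .
$$

This exceeds $\mathrm{OPT}+m/20$ when $f\ge3m/4$. So a leaf certifying $\mathrm{OPT}+m/20$ contains fewer than $2^{3m/4}$ members, and at least $2^{m/4}$ leaves are needed. ∎

## 6 Conclusion

The Square formulation starts from the same bound as a McCormick relaxation, but its binaries allow cuts to link the distributions of storage in different periods. For affine state functions, three rounds make the LP bound converge as $n$ grows, uniformly over all instances when the gap is measured against $W$. Clique cuts suffice for the basic hydropower model of Lemma 5. On the instances of Section 5, neither local cuts in monomials nor conflict cuts in the DC binaries achieve the same bound without exponential branching. This gives a rigorous mechanism for both comparisons reported in [1].

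The results have limits. Our constants are too large to say anything about the values $n\le4$ used in [1], and we do not claim that the solvers tested there owe their timings to these cuts. The tolerance in Theorem 5 depends on the degree $d$, and the theorem does not cover nonlinear cuts that link distant periods.

Three questions remain open. First, the exact rate for three rounds lies between $n^{-1}$ and $n^{-1/2}$. Second, it is not known whether Theorem 1 extends to cascades with a fixed number of reservoirs. Third, the practical effect of the cuts (7) remains to be tested.
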